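# SECOND-ORDER LIMITS OF TESTS FOR SCALAR EFFECTS IN GAUSSIAN PARTIAL FUNCTIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how far the test of Li and Zhu (2020) for the scalar coefficients of a partial functional linear model can be improved. The errors and the residual parts of the scalar covariates are normal with known variances, the curves are sub-Gaussian, and the penalty eigenvalues grow like $v^{2k}$, $k>1/2$. The slope and the projection of the scalar covariates on the curve range over ellipsoids of smoothness $k$ and $kb$. Measured in observations, the smallest worst-case loss of local power has order $n^{2/(2k+1)}$, $n^{3/(2k+2kb+2)}$ or $n^{1/(2k+1)}$, according as $b$ lies below, between or above $1/2-1/(4k)$ and $2+1/(2k)$. Away from these two values we find the exact constant, and show that the penalized likelihood ratio test misses it for every deterministic bandwidth with $h\to0$ and $nh\to\infty$. A single test attains the optimal order for all $b<1/2+1/(8k)$. Between this value and $2+1/(2k)$, a test of optimal order for one $b$ is of suboptimal order for every larger $b$.

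*Keywords and phrases:* Adaptation, deficiency, maximin power, penalized likelihood ratio test, second-order efficiency.

## 1. Introduction

Many regression studies ask whether a few scalar covariates affect a response once a curve has been adjusted for. Li and Zhu (2020) answered this question with a penalized likelihood ratio test. To separate the two kinds of covariates, they required the projection of the scalar covariates on the curve to be linear, with coefficients decaying at a rate indexed by a number $b$; see their Assumption 4 and condition (3.10). Their limit laws are the same for all admissible $b$ and all admissible smoothing parameters. First-order theory therefore shows neither what the decay condition is worth nor whether a better test exists.

Both questions can be settled through deficiency (Hodges and Lehmann (1970)), which expresses a loss of power as a number of observations. The closest earlier result is that of Golubev and Härdle (2000). For partial linear models with scalar covariates unrelated to the nonparametric design, they showed that the second-order minimax estimation risk is governed by the constant of Pinsker (1980). Linton (1995) and Yang, Cheng and Dunson (2015) gave second-order expansions or remainder bounds for particular procedures. Armstrong, Kolesár and Kwon (2020) studied fixed designs, for which ridge regression gives the optimal trade-off between bias and variance under a quadratic constraint. The recent lower bounds of Gu et al. (2026) and Hu and Simchi-Levi (2026) concern rates of estimation. None of these works gives the second-order power envelope.

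We obtain this envelope for the Gaussian case of the model. It has three regimes, and we find the exact constant inside each. Pinsker's constant is the answer when the projection is very smooth. In the other two regimes, every test loses polynomially more observations. The optimal tests modify the eigenvalues of the usual hat matrix, and the unmodified test is not optimal inside any regime. We also locate the value of $b$ beyond which adaptation to the decay condition fails.

Our priors couple the two regression functions, an idea used by Robins et al. (2009) for rates of estimation. We choose the coupling so that the response is exactly normal given the covariates and the tested coefficient, which gives access to second-order constants. The benefit of undersmoothing goes back to Rice (1986). Our adaptive test uses a rule of the type of Lepski (1990), and the obstruction to adaptation is akin to that of Low (1997) for confidence intervals.

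Section 2 sets up the model, and Section 3 gives the envelope and the tests attaining it. Section 4 treats the penalized likelihood ratio test and adaptation. Section 5 lists the limitations. The proofs follow in the Supplementary Material.

## 2. Model and Deficiency

We observe $n$ independent copies of $(Y,Z,X)$, where $Z\in\mathbb R^p$, $p$ is fixed, and

$$Y=Z^\top\gamma+\int_0^1X(t)\beta(t)dt+e,\qquad Z=\sum_{v\ge1}g_vX_v+R. \tag{2.1}$$

Here $X_v=\int_0^1X(t)\varphi_v(t)dt$, and $\beta=\sum_vf_v\varphi_v$ lies in the Sobolev space $H^m[0,1]$. The roughness penalty is $J(\beta_1,\beta_2)=\int\beta_1^{(m)}\beta_2^{(m)}$.

**Assumption 1.** *We have $E(X_uX_v)=\delta_{uv}$ and $J(\varphi_u,\varphi_v)=\rho_v\delta_{uv}$, and $H^m[0,1]$ consists of the series $\sum a_v\varphi_v$ with $\sum(1+\rho_v)a_v^2<\infty$. The $\rho_v$ are nondecreasing, and $\rho_v/v^{2k}\to1$ for some $k>1/2$.*

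**Assumption 2.** *For some $C_0$, $E\exp\{(\sum a_vX_v)^2/C_0^2\}\le2$ whenever $\sum a_v^2=1$.*

**Assumption 3.** *The vector $(e,R^\top)^\top$ is $\mathcal N(0,I_{p+1})$ and independent of $X$.*

Assumption 1 is the eigensystem of Shang and Cheng (2015) and Li and Zhu (2020), with an exact growth rate for $\rho_v$. A limit other than one is absorbed by rescaling $J$. Assumption 2 covers Gaussian curves. Under Assumption 3, the efficient information $\Omega_1$ of Li and Zhu (2020) equals $I_p$.

Let $G$ be the matrix with rows $g_v^\top$. For fixed $b,L,M>0$, put

$$\Theta_b=\Big\{(f,G):\ \sum_v\rho_vf_v^2\le L,\quad \sup_{|u|=1}\sum_v\rho_v^b(g_v^\top u)^2\le M\Big\}.$$

The second constraint is the uniform version of their condition (3.10). Let $\Theta_\circ$ be the subset on which $G=0$.

Fix $\alpha\in(0,1)$ and $c>0$. A test $\phi$ of $H_0:\gamma=0$ has level $\alpha$ on $\Theta_b$ if $E\phi\le\alpha$ whenever $\gamma=0$ and $(f,G)\in\Theta_b$. Let $q$ be the upper $\alpha$ quantile of $\chi^2_p$, and let $\pi(\nu)=P\{\chi_p^2(\nu)>q\}$, where $\nu$ is the noncentrality. The *deficiency* of $\phi$ on a set $\Theta$ is

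$$D_n(\phi,\Theta)=\frac{n}{c^2\pi'(c^2)}\Big\{\pi(c^2)-\inf_{|\gamma|=c/\sqrt n,\ (f,G)\in\Theta}E\phi\Big\}. \tag{2.2}$$

A test with $D_n=o(n)$ is efficient to first order. To the next order, its guaranteed power is that of a chi-squared test with the information of $n-D_n$ observations.

## 3. Theoretical Results

Put $\ell=k(1+b)$, $b_1=1/2-1/(4k)$ and $b_2=2+1/(2k)$. The table defines a filter $\psi$, an exponent $\mu$ and a scale $\Lambda$. We set $\psi(x)=0$ for $x>1$.

| Regime | Range | $\psi(x)$, $0\le x\le1$ | $\mu$ | $\Lambda$ | Order of $d_n$ |
|---|---|---|---|---|---|
| I | $b<b_1$ | $(1-x^{2k})/(1+x^{2k})$ | $2k$ | $Ln^2/c^2$ | $n^{2/(2k+1)}$ |
| II | $b_1\le b\le b_2$ | $1-x^{\ell}$ | $\ell$ | $2\sqrt{LM}\,n^{3/2}/c$ | $n^{3/(2\ell+2)}$ |
| III | $b>b_2$ | $1-x^k$ | $2k$ | $Ln$ | $n^{1/(2k+1)}$ |

In each regime, let

$$A_\psi=\int_0^1\psi^2,\qquad K=(\mu\Lambda/A_\psi)^{1/(\mu+1)},\qquad d_n(b)=A_\psi K+\Lambda K^{-\mu}=(1+\mu^{-1})A_\psi K. \tag{3.1}$$

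**Theorem 1.** *Under Assumptions 1–3, if $b\notin\{b_1,b_2\}$, then*

$$\inf_\phi D_n(\phi,\Theta_b)=d_n(b)\{1+o(1)\}.$$

*The infimum is over all tests of level $\alpha$ on $\Theta_b$, including those that use the law of $X$. For $b\in\{b_1,b_2\}$, the infimum has exact order $d_n(b)$.*

In Regime III, $d_n/n$ is Pinsker's minimax risk for estimating $f$. In Regime II, the loss is driven by alignment between the slope and the projection. In Regime I, $d_n$ depends on neither $b$ nor $M$. The reason is that a rough projection leaves variation in $Z$ that a smooth slope cannot imitate, and this extra information offsets the extra bias.

To describe the optimal tests, let $Y$ and $Z$ now denote the $n\times1$ and $n\times p$ data arrays. Let $H_\lambda$ be the hat matrix that sends $y\in\mathbb R^n$ to the fitted values minimizing $n^{-1}\sum_i(y_i-\int X_i\beta)^2+\lambda J(\beta,\beta)$. For a symmetric matrix $0\le H\le I$, put $N=I-H$ and $W=NZ$. Let $P_W$ be the projection on the column space of $W$, and define

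$$T_H=\frac{|P_WY|^2}{\hat\sigma^2},\qquad \hat\sigma^2=\frac{|N(I-P_W)Y|^2}{\operatorname{tr}N^2}. \tag{3.2}$$

Take $\lambda=K^{-2k}$, and write each eigenvalue of $H_\lambda$ as $1/(1+x^{2k})$ with $x\in[0,\infty]$. In Regime I, obtain $H$ by replacing this eigenvalue by $\psi(x)$, that is,

$$H=(2H_\lambda-I)_+ .$$

In Regimes II and III, replace it by $\min\{1,(1+\delta)\psi(x)\}$, for a fixed $\delta>0$.

**Theorem 2.** *Under Assumptions 1–3, the test $1\{T_H>q\}$ has size $\alpha+o(d_n/n)$ on $\Theta_b$. Its deficiency on $\Theta_b$ is at most $\{(1+\delta)^2+o(1)\}d_n(b)$ if $b\notin\{b_1,b_2\}$, and at most a constant times $d_n(b)$ otherwise.*

Multiplying the test by a factor $1-o(d_n/n)$ makes its level exact. Letting $\delta\to0$ then gives the upper bound in Theorem 1. The construction uses the law of $X$ only through the growth rate of $\rho_v$.

## 4. Penalized Likelihood Ratio Test and Adaptation

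Let $T_P$ be the statistic of Corollary 1(b) in Li and Zhu (2020), computed from the Gaussian log-likelihood. Put $\phi_P=1\{T_P>q\}$ and $h=\lambda^{1/(2k)}$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $h$ be deterministic with $h\to0$ and $nh\to\infty$.*

*(a) Put $m_n=\min\{n^2h^{2k},\,n^{3/2}h^{k+k\min(b,1)}\}$. For some $c_0>0$ and all large $n$,*

$$D_n(\phi_P,\Theta_b)\ge c_0\min(n,\ h^{-1}+m_n).$$

*(b) If $b\ne b_1$, then $\liminf D_n(\phi_P,\Theta_b)/d_n(b)>1$. If $b>1$, this ratio diverges polynomially.*

For example, the choice $h\asymp n^{-1/(2k)}$, mentioned after Theorem 2 of Li and Zhu (2020), loses at least order $n^{1/2}$ observations when $b=1$. For $k=4$, the optimal loss has order $n^{1/6}$.

Li and Zhu (2020) also assume $\sum\rho_v^2f_v^2<\infty$. If this sum is the one bounded by $L$, Theorem 1 applies with $(\rho_v^2,2k,b/2)$ in place of $(\rho_v,k,b)$, since our proofs use only the coefficient form of the penalty. The proof of Theorem 3(a) with a fixed index still gives $\phi_P$ a deficiency of order at least $n^{3/(4k+2)}$. On that class, $\phi_P$ is therefore of suboptimal order for every $b>0$.

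The tests of Section 3 require $b$. Whether this can be avoided depends on a third critical value,

$$b_*=\frac12+\frac1{8k}\in(b_1,b_2).$$

Let $K$ run through the powers of two between $n^{4/(4k+3)}\log n$ and $n^{2/(2k+1)}$, the largest being $\bar K$. With $\lambda=K^{-2k}$ and $N_\lambda=I-H_\lambda$, put

$$\hat Q_K=n^{-1}\{\operatorname{tr}(Z^\top H_\lambda N_\lambda Z)-p\operatorname{tr}(H_\lambda N_\lambda)\},\qquad \vartheta_K=K^{2k+2}/n^3 .$$

Let $\hat K$ be the smallest $K$ with $\hat Q_K\le\vartheta_K$, or $\bar K$ if there is none. With $W=N_\lambda Z$ computed at $\hat K$, set $\phi_A=1\{|P_WY|^2>q(1+\hat K/n)\}$. This test does not involve $b$, $L$, $M$ or $c$.

**Theorem 4.** *Let Assumptions 1–3 hold.*

*(a) For every $b<b_*$, there is a constant $C$ such that, for large $n$, $\phi_A$ has level $\alpha$ on $\Theta_b$ and $D_n(\phi_A,\Theta_b)\le Cd_n(b)$.*

*(b) Let $b_*<b<b_2$. If tests $\phi$ of level $\alpha$ on $\Theta_b$ satisfy $D_n(\phi,\Theta_b)=O\{d_n(b)\}$, then*

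$$\liminf_{n\to\infty}D_n(\phi,\Theta_\circ)/d_n(b)>0 .$$

*In particular, they are not of optimal order on $\Theta_{b'}$ for any $b'>b$.*

In the range of part (b), the least favorable projection cannot be detected from the covariates. A test that guards against it pays a price of the same order even when $Z$ and $X$ are independent.

## 5. Discussion

The decay condition on the projection determines the order of the optimal deficiency for $b_1<b<b_2$. Within this interval, adaptation is possible below $b_*$ and impossible above it.

Our lower bounds apply to any procedure for the generalized model whose guarantee covers (2.1). The matching upper bounds are proved only for the identity link and Assumption 3. We have not determined the constants at $b_1$ and $b_2$, whether adaptation is possible at $b_*$ itself, or the deficiency of $\phi_P$ with a data-driven bandwidth. All results are asymptotic.

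## Supplementary Material

Let $\mathbf X$ be the matrix with entries $X_{iv}/\sqrt n$. For a fixed square-summable $a$, $\mathbf Xa$ is defined as a mean-square limit. Write

$$\theta=\sqrt n\gamma,\qquad \mathbf f=\mathbf Xf,\qquad \mathbf G=\mathbf XG,\qquad \mathbf g=\mathbf G\theta .$$

Then $Z=\sqrt n\,\mathbf G+R$ and $Y=Z\theta/\sqrt n+\sqrt n\,\mathbf f+e$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{HS}$ denote the Euclidean, operator and Hilbert–Schmidt norms. "With high probability" (w.h.p.) means with probability $1-O(n^{-2})$, uniformly in the parameters.

### S1. The design

We use the following result of Liaw et al. (2017). Suppose an $n$-row matrix $A$ has independent isotropic sub-Gaussian rows, and $\mathcal T$ is a bounded set with Gaussian width $w(\mathcal T)$. Then, with probability at least $1-e^{-u^2}$,

$$\sup_{x\in\mathcal T}\big||Ax|-\sqrt n|x|\big|\le C\Big\{w(\mathcal T)+u\sup_{x\in\mathcal T}|x|\Big\},$$

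where $C$ depends only on the sub-Gaussian norm. The image of the unit ball under an operator $\mathcal D$ has width at most $\|\mathcal D\|_{HS}$. Hence, if $\|\mathcal D\|=O(1)$ and $\|\mathcal D\|_{HS}^2=o(n)$, then w.h.p.

$$\|\mathcal D^\top(\mathbf X^\top\mathbf X-I)\mathcal D\|\le C\{(\|\mathcal D\|_{HS}^2+\log n)/n\}^{1/2}. \tag{S.1}$$

The bound is dimension-free, so it extends to infinitely many coordinates by truncation.

**Lemma 1.** *Let $\lambda=K^{-2k}$ with $K\to\infty$ and $K=o(n)$. Put $s_v=(1+\lambda\rho_v)^{-1}$, $S=\operatorname{diag}(s_v)$, $T=I-S$ and $\eta=\{(K+\log n)/n\}^{1/2}$. For given square-summable $a,a'$ and $(f,G)\in\Theta_b$, the following hold w.h.p.*

*(a) $|\langle\mathbf Xa,\mathbf Xa'\rangle-\langle a,a'\rangle|\le C\eta|a||a'|$.*

*(b) The ordered eigenvalues $\hat s_v$ of $H_\lambda$ satisfy $|\hat s_v-s_v|\le C\eta$, and $\operatorname{tr}H_\lambda\le CK$.*

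*(c) $|N_\lambda^j\mathbf Xa-\mathbf XT^ja|\le C_j\eta|Ta|$ for each fixed $j\ge1$.*

*(d) $(\mathbf Xa)^\top N_\lambda\mathbf Xa\le2a^\top Ta$. In particular, $\|\mathbf G^\top N_\lambda\mathbf G\|\le C\lambda^{\min(b,1)}$.*

*(e) The vector $\mathbf f$ lies in the range of $H_\lambda$. Its coordinates in an eigenbasis of that range satisfy $\sum_jy_j\mathbf f_j^2\le\lambda L$, where $y_j=(1-\hat s_j)/\hat s_j$.*

*(f) Let $r$ be continuous on $[0,1]$ and zero near $0$. If $|T^2a|=O(\varrho_n)$ and $\eta|Ta|=o(\varrho_n)$, then $|r(N_\lambda)\mathbf Xa-\mathbf Xr(T)a|=o(\varrho_n)$.*

*Proof.* We have $\operatorname{tr}S\le CK$. Apply (S.1) to $S^{1/2}$, augmented by one unit column for each of the finitely many vectors used below. This gives (a). With $U=\mathbf XS^{1/2}$ and $\mathcal E=U^\top U-S$, it also gives $\|\mathcal E\|\le C\eta$ and $|S^{1/2}(\mathbf X^\top\mathbf X-I)Ta|\le C\eta|Ta|$.

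Substituting $S^{1/2}x$ for the coefficient vector turns the penalty into $x^\top Tx$. Therefore

$$H_\lambda=U(I+\mathcal E)^{-1}U^\top=\tilde U\tilde U^\top,\qquad \tilde U=U(I+\mathcal E)^{-1/2}.$$

Since $\|\tilde U^\top\tilde U-S\|\le C\eta$, Weyl's inequality gives the first part of (b). Also $\operatorname{tr}H_\lambda\le2n^{-1}\sum_i\sum_vs_vX_{iv}^2$. The inner sums are independent with subexponential norm $O(K)$, so Bernstein's inequality gives the second part.

Direct multiplication shows that

$$N_\lambda\mathbf Xa-\mathbf XTa=-U(I+\mathcal E)^{-1}S^{1/2}(\mathbf X^\top\mathbf X-I)Ta .$$

This proves (c) for $j=1$, and iteration proves the rest.

For (d), $y^\top N_\lambda y$ is the minimum over $a'$ of $|y-\mathbf Xa'|^2+\lambda\sum\rho_va_v'^2$. Take $y=\mathbf Xa$ and $a'=Sa$, and use (a).

For (e), $\mathbf f=\tilde Ux$ with $x=(I+\mathcal E)^{1/2}S^{-1/2}f$. Thus $\sum_j\mathbf f_j^2/\hat s_j\le|x|^2=|\mathbf f|^2+\lambda\sum\rho_vf_v^2$.

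For (f), approximate the continuous function $r(t)/t^2$ uniformly within $\delta$ by a polynomial. By (a) and (c), the norm in question is at most $4\delta|T^2a|+C_\delta\eta|Ta|$. Let $\delta\to0$ slowly. ∎

### S2. An expansion of the power

**Lemma 2.** *Condition on the curves, and let $0\le H\le I$ depend only on them. Let $|\theta|\in\{0,c\}$, $\varepsilon=\varepsilon_n\to0$ and $n\varepsilon\to\infty$. Suppose that*

$$\frac{\operatorname{tr}H}{n}+|N\mathbf f|^2+\mathbf g^\top N\mathbf g=O(\varepsilon),\qquad \|\mathbf G^\top N\mathbf G\|\to0,\qquad n|\mathbf G^\top N\mathbf f|^2=o(\varepsilon). \tag{S.2}$$

*Then $P(T_H>q)=\pi(|\theta|^2)-\pi'(|\theta|^2)\Delta+o(\varepsilon)$, where*

$$\Delta=|\theta|^2\Big(\frac{\operatorname{tr}H^2}{n}+|N\mathbf f|^2\Big)-2\sqrt n\,\mathbf g^\top N\mathbf f-\mathbf g^\top(I-H^2)\mathbf g .$$

*If $|N\mathbf f|^2=o(\varepsilon)$, the same expansion holds for $P(|P_WY|^2>q)$.*

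*Proof.* Put $w=|N\mathbf f|^2$, $\nu_0=|\theta|^2$, $A=Z^\top N^2Z/n$ and $B=Z^\top NZ/n$. Let

$$\xi=Z^\top N\mathbf f\sim\mathcal N(\sqrt n\,\mathbf G^\top N\mathbf f,\ wI_p).$$

Given $Z$, the variable $|P_WY|^2$ is $\chi^2_p(\nu)$ and independent of $\hat\sigma^2$, where $\nu=(B\theta+\xi)^\top A^{-1}(B\theta+\xi)$. With $\xi'=(B-A)\theta+\xi$, we have the identity

$$\nu=n^{-1}\theta^\top Z^\top(I-H^2)Z\theta+2\theta^\top\xi+\xi'^\top A^{-1}\xi'. \tag{S.3}$$

For $Q\in\{N,N^2,HN,I-H^2\}$, the matrix $Z^\top QZ/n$ has mean $\mathbf G^\top Q\mathbf G+(\operatorname{tr}Q/n)I_p$, and its entries have variance $O(1/n)$. Thus the entries of $A-I$, $B-I$ and $\xi$ are Gaussian polynomials of degree at most two, with means $o(1)$ and variances $O(\varepsilon)$. Their twelfth central moments are $O(\varepsilon^6)$. Hence they are uniformly $o(1)$ on an event $\mathcal G$ of probability $1-O(\varepsilon^3)$.

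Since $B-A\ge0$, we have $|(B-A)\theta|^2\le\|B-A\|\,\theta^\top(B-A)\theta$. The last quadratic form has mean $O(\varepsilon)$, so $E1_{\mathcal G}|(B-A)\theta|^2=o(\varepsilon)$. Restricted to $\mathcal G$, the last term of (S.3) therefore has mean $pw+o(\varepsilon)$ and second moment $o(\varepsilon)$. It follows that

$$E1_{\mathcal G}(\nu-\nu_0)=-\Delta+(\nu_0+p)w+o(\varepsilon),\qquad E1_{\mathcal G}(\nu-\nu_0)^2=4\nu_0w+o(\varepsilon).$$

Given $Z$, the vector $N(I-P_W)Y$ is normal. Its covariance is at most $I$ and has trace $\operatorname{tr}N^2+O(1)$. On $\mathcal G$, its mean is within $|W\gamma|+\sqrt\nu=O(1)$ of $\sqrt nN\mathbf f$. So, on $\mathcal G$,

$$E(\hat\sigma^2\mid Z)=1+w+o(\varepsilon),\qquad \operatorname{Var}(\hat\sigma^2\mid Z)=O(1/n).$$

The function $\Pi(\nu,t)=P\{\chi_p^2(\nu)>qt\}$ is bounded, and smooth near $(\nu_0,1)$. Taylor's formula at that point gives

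$$E\Pi(\nu,\hat\sigma^2)=\pi(\nu_0)-\Pi_\nu\Delta+w\{(\nu_0+p)\Pi_\nu+2\nu_0\Pi_{\nu\nu}+\Pi_t\}+o(\varepsilon).$$

For $\zeta\sim\mathcal N(0,I_p)$, we have $E\Pi(|\theta+\sqrt t\zeta|^2,1+t)=\Pi(\nu_0/(1+t),1)$. Differentiating at $t=0$ shows that the expression in braces vanishes. The last assertion follows by expanding $\Pi(\nu,1)$ instead. ∎

Lemma 2 holds along arbitrary sequences. It therefore applies uniformly over parameters and designs that satisfy (S.2) uniformly.

### S3. Proof of Theorem 2

In every regime, $H$ is a continuous function of $H_\lambda$ that vanishes on $[0,1/2]$. By Lemma 1(b), at most $2K$ of its eigenvalues are nonzero, and

$$\operatorname{tr}H=O(K),\qquad \operatorname{tr}H^2\le\{(1+\delta)^2+o(1)\}A_\psi K .$$

Moreover $N\le CN_\lambda$. Lemma 1(d) and (e) then give $\|\mathbf G^\top N\mathbf G\|\to0$ and $\mathbf f^\top N\mathbf f=O(\lambda)$. Under the null hypothesis $\Delta=0$, so verifying (S.2) also proves the assertion about size.

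*Regime I.* Here $\lambda\asymp K/n^2$, so Cauchy–Schwarz gives $n|\mathbf G^\top N\mathbf f|^2=o(K/n)$. Put $z=\mathbf g^\top(I-H^2)\mathbf g$. Since $N\le I-H^2\le2N$, condition (S.2) holds with $\varepsilon=K/n+z$.

The matrix $N(I+H)^{-1}$ has eigenvalues $\min(1,y_j)$. By Lemma 1(e), for every $t\in(0,1)$,

$$2\sqrt n|\mathbf g^\top N\mathbf f|\le2(n\lambda Lz)^{1/2}\le tz+n\lambda L/t .$$

The remaining term $-(1-t)z$ in $\Delta$ absorbs the error $o(z)$. As $n\lambda L=(c^2/n)\Lambda K^{-\mu}$, letting $t\to1$ proves the claim.

*Regimes II and III.* In Regime III we may assume $b<3$. Indeed $b_2<3$, and lowering $b$ only enlarges the class, up to a change of $M$ that does not affect $d_n$.

Let $a=Gu$ with $|u|=1$. Then $|T^2a|=O(K^{-kb})$ and $|Ta|=O(K^{-k\min(b,2)})$. We claim that $\eta|Ta|=o(K^{-kb})$. This is clear for $b\le2$. For $b>2$, it requires $K^{1+2k(b-2)}=o(n)$. In Regime III this is the inequality $b<3$. In Regime II it is $4kb<14k-1$, which holds because $4kb\le8k+2$ and $k>1/2$.

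Write $N=r(N_\lambda)$, and apply Lemma 1(f) to $\sqrt r$, for both $a$ and $f$. Together with Lemma 1(a), this gives $\|N^{1/2}\mathbf G\|=O(K^{-kb})$, $|N^{1/2}\mathbf f|=O(K^{-k})$ and

$$u^\top\mathbf G^\top N\mathbf f=\sum_vr(1-s_v)a_vf_v+o(K^{-\ell}). \tag{S.4}$$

The quantities $K^{-2k}$, $K^{-2kb}$ and $\sqrt nK^{-\ell}$ are all $O(K/n)$. Hence (S.2) holds with $\varepsilon=K/n$, and $\Delta=O(K/n)$. This covers $b_1$ and $b_2$.

For $b_1<b<b_2$, we have $|N\mathbf f|^2=o(K/n)$ and $r(1-s_v)\le(\lambda\rho_v)^{(1+b)/2}$. The sum in (S.4) is thus at most $\sqrt{LM}K^{-\ell}$ in absolute value. It contributes at most $(c^2/n)\Lambda K^{-\mu}$ to $\Delta$.

For $b>b_2$, we have $\sqrt nK^{-\ell}=o(K/n)$, and the eigenvalues of $N^2$ are at most $y_j$. Lemma 1(e) gives $c^2|N\mathbf f|^2\le c^2\lambda L=(c^2/n)\Lambda K^{-\mu}$. In both cases, (3.1) completes the proof. ∎

### S4. Proof of the lower bound in Theorem 1

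Let $\sigma$ be the uniform law on $\{|\theta|=c\}$. For a $p\times p$ matrix $\mathcal I\ge0$, put

$$\mathcal L_{\mathcal I}(x)=\int\exp(\theta^\top\mathcal I^{1/2}x-\theta^\top\mathcal I\theta/2)\,d\sigma(\theta).$$

Let $\kappa$ be the value of $\mathcal L_I$ on $|x|^2=q$. Define $\Psi(\mathcal I)=\kappa\alpha+E\{\mathcal L_{\mathcal I}(\zeta)-\kappa\}_+$, where $\zeta\sim\mathcal N(0,I_p)$. We first show that

$$\Psi(\mathcal I)\le\pi(c^2)+c^2\pi'(c^2)\,p^{-1}\operatorname{tr}(\mathcal I-I)+C\|\mathcal I-I\|^2. \tag{S.5}$$

For $\mathcal I$ near $I$, the function $\mathcal L_{\mathcal I}$ is even and strictly convex. By the implicit function theorem, $\{\mathcal L_{\mathcal I}<\kappa\}$ is a bounded star-shaped set whose radius is smooth in the direction and in $\mathcal I$. Hence $\Psi=\kappa\alpha+1-\kappa+E(\kappa-\mathcal L_{\mathcal I})_+$ is smooth near $I$.

By rotation invariance, its gradient at $I$ is a multiple of the identity. The region $|x|^2>q$ shows that $\Psi(tI)\ge\pi(tc^2)$, with equality at $t=1$, and this identifies the multiple. Since $\Psi$ is bounded, (S.5) holds for all $\mathcal I\ge0$.

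**Lemma 3.** *Let $F_v,\tau_v\ge0$ be indexed by a set of $K_0$ integers, where $K_0/\log n\to\infty$ and $K_0=o(n)$. Suppose that $\max F_v$, $\max\tau_v$ and $n\max F_v\max\tau_v$ are bounded. Suppose also that*

$$\limsup\sum_v\rho_vF_v/n<L,\qquad \limsup\sum_v\rho_v^b\tau_v/n<M,$$

*with all summands $O(1/K_0)$. Put $\omega_v=(nF_v\tau_v)^{1/2}/c$. Then every test of level $\alpha$ on $\Theta_b$ satisfies*

$$D_n(\phi,\Theta_b)\ge\sum_v\Big\{1-\frac{(1+\tau_v-\omega_v)^2}{(1+\tau_v)(1+F_v)}\Big\}-o(K_0). \tag{S.6}$$

*Proof.* Draw independent $\zeta_v\sim\mathcal N(0,I_p)$ and $\zeta_v'\sim\mathcal N(0,1)$. Under both hypotheses, set $g_v=(\tau_v/n)^{1/2}\zeta_v$. Complete the priors by

$$H_0:\ \theta=0,\ \ f_v=(F_v/n)^{1/2}\zeta_v';\qquad H_1:\ \theta\sim\sigma,\ \ f_v=-(F_v/n)^{1/2}\zeta_v^\top\theta/c .$$

All other coordinates vanish. By Bernstein's inequality, $(f,G)\in\Theta_b$ w.h.p.

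In this proof $\mathbf X$ contains only the $K_0$ active columns, and $F,\tau$ are diagonal matrices. By (S.1), we may condition on a design for which $\Gamma=\mathbf X^\top\mathbf X$ satisfies $\|\Gamma-I\|=o(1)$. Under both priors, the columns of $Z$ are independent $\mathcal N(0,I+\mathbf X\tau\mathbf X^\top)$, and $Z$ is independent of $\theta$. Put

$$\mathcal C=(I+\tau^{1/2}\Gamma\tau^{1/2})^{-1},\qquad \mathcal K=(\sqrt n/c)\,\mathbf XF^{1/2}\mathcal C\tau^{1/2}\mathbf X^\top .$$

Given $Z$, the matrix with rows $\zeta_v^\top$ has mean $\mathcal C\tau^{1/2}\mathbf X^\top Z$ and independent normal columns with covariance $\mathcal C$. So the law of $Y$ given $(Z,\theta)$ is

$$H_0:\ \mathcal N(0,\Sigma_0),\qquad H_1:\ \mathcal N\{(I-\mathcal K)Z\theta/\sqrt n,\ \Sigma_1\},$$

where $\Sigma_0=I+\mathbf XF\mathbf X^\top$ and $\Sigma_1=I+\mathbf XF^{1/2}\mathcal CF^{1/2}\mathbf X^\top$.

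We have $\Sigma_0\ge\Sigma_1\ge I$ and $\|\Sigma_0-\Sigma_1\|_{HS}=O(\sqrt{K_0}/n)$. By Pinsker's inequality, replacing $\Sigma_1$ by $\Sigma_0$ costs $o(K_0/n)$ in total variation. Put

$$V=\Sigma_0^{-1/2}(I-\mathcal K)Z/\sqrt n,\qquad \mathcal I=V^\top V .$$

After the replacement, the conditional likelihood ratio is distributed under $H_0$ as $\mathcal L_{\mathcal I}(\zeta)$. The inequality $\phi\mathcal L\le\kappa\phi+(\mathcal L-\kappa)_+$ bounds the average power by

$$E\Psi(\mathcal I)+o(K_0/n). \tag{S.7}$$

The columns of $\sqrt nV$ are independent $\mathcal N(0,\Xi)$ for a bounded matrix $\Xi$. This matrix is the identity on the orthogonal complement of the range of $\mathbf X$. On that range, in the orthonormal basis $\mathbf X\Gamma^{-1/2}$, it is within $o(1)$ in operator norm of the diagonal matrix with entries

$$\frac{(1+\tau_v-\omega_v)^2}{(1+\tau_v)(1+F_v)}.$$

Finally, $E\mathcal I=(\operatorname{tr}\Xi/n)I_p$ and $E\|\mathcal I-I\|^2=O(n^{-1}+K_0^2/n^2)=o(K_0/n)$. Substituting (S.5) in (S.7) proves (S.6). ∎

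We apply the lemma to the indices $\delta K\le v\le(1-\delta)K$, with $K$ from (3.1). In the table, $\psi$ stands for $\psi(v/K)$.

| Regime | $F_v$ | $\tau_v$ | $\omega_v$ | Limit of summand in (S.6) |
|---|---|---|---|---|
| I | $c^2\psi(1+\psi)^2/n$ | $\psi$ | $\psi(1+\psi)$ | $\psi^2+\psi(1-\psi^2)$ |
| II | $c\psi v^{k(b-1)}\sqrt{L/(nM)}$ | $c\psi v^{k(1-b)}\sqrt{M/(nL)}$ | $\psi$ | $\psi^2+2\psi(1-\psi)$ |
| III | $\psi/(1-\psi)$ | $0$ | $0$ | $\psi^2+\psi(1-\psi)$ |

In Regime II, $F_v\to0$ because $b<b_2$, and $\tau_v\to0$ because $b>b_1$.

In Regime I, $x\psi'=-k(1-\psi^2)$ and $x^{2k}(1+\psi)=1-\psi$. Integration by parts gives

$$\int_0^1x^{2k}\psi(1+\psi)^2=\int_0^1\psi(1-\psi^2)=\frac{A_\psi}{2k}.$$

For $\psi=1-x^j$, we have $\int_0^1x^j\psi=\int_0^1\psi(1-\psi)=A_\psi/(2j)$.

By these identities and (3.1), $\sum\rho_vF_v/n$ converges in each regime to an integral that would equal $L$ for $\delta=0$. For $\delta>0$ it is strictly smaller. The same holds for $\sum\rho_v^b\tau_v/n$ and $M$ in Regime II. In Regime I this sum is $O(K^{2kb+1}/n)=o(1)$, because $b<b_1$.

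The same identities show that the last column of the table integrates to $(1+\mu^{-1})A_\psi$. Letting $\delta\to0$ proves the lower bound for $b\notin\{b_1,b_2\}$.

At $b_2$, use the prior of Regime III, which is admissible for every $b$. At $b_1$, use the prior of Regime I with a radius $L'\le L$. Then $K^{2kb_1+1}/n$ is a constant multiple of $\sqrt{L'}$, so the prior is admissible for small $L'$. Both give the order $d_n(b)$. ∎

### S5. Proof of Theorem 3

Profiling out $\beta$ gives $T_P=Y^\top W(Z^\top N_\lambda Z)^{-1}W^\top Y$, where $W=N_\lambda Z$. Since $Z^\top N_\lambda Z\ge W^\top W$, we have $T_P\le|P_WY|^2$. We bound the power of the latter statistic by the last part of Lemma 2, with $H=H_\lambda$ and $\theta=cu$ for a unit vector $u$. Write $D_n=D_n(\phi_P,\Theta_b)$.

(a) If $b\le1$, take $v=\lceil1/h\rceil$. If $b>1$, take the first $v$ with $\rho_v>0$. Let $f$ and $G$ vanish except for

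$$f_v=-x(1-s_v)^{-1/2},\qquad g_v=z(1-s_v)^{-1/2}u,$$

where

$$x=a_nc_1h^k,\qquad z=a_nc_1\min\{h^{k\min(b,1)},\ \sqrt nh^k/(2c)\},\qquad 0\le a_n\le1.$$

As $1-s_v\asymp\lambda\rho_v$, this parameter lies in $\Theta_b$ for a small constant $c_1$. We have $\sqrt nxz\asymp a_n^2m_n/n$. Given any $D_n'=o(n)$ with $0\le D_n'\le m_n$, take $a_n^2=D_n'/m_n$.

By Lemma 1(a) and (c), the $v$th column $\mathbf x_v$ of $\mathbf X$ satisfies $\mathbf x_v^\top N_\lambda\mathbf x_v=(1-s_v)\{1+o(1)\}$. Also $z\le\sqrt nx/(2c)$ and $x=O(z)$. Hence (S.2) holds with $\varepsilon=(h^{-1}+D_n')/n$, and $|N_\lambda\mathbf f|^2=o(\varepsilon)$. Using $I-H_\lambda^2\le2N_\lambda$ and Lemma 1(b),

$$\Delta\ge c^2\operatorname{tr}H_\lambda^2/n+2c\sqrt nxz-2c^2z^2-o(\varepsilon)\ge c_2\varepsilon .$$

Thus $D_n\ge c_3(h^{-1}+D_n')$ eventually, with $c_3$ independent of the sequence $D_n'$. If (a) failed, then $D_n=o\{\min(n,m_n)\}$ along a subsequence. Taking $D_n'=\{D_n\min(n,m_n)\}^{1/2}$ along it gives a contradiction.

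(b) For $b>1$, minimizing the bound in (a) over $h$ gives the order $n^{3/(4k+2)}$. This exceeds $d_n(b)$ by a power of $n$.

Let $b\le1$ and $b\ne b_1$. Along any subsequence with $D_n\le2d_n$, part (a) forces $h^{-1}\asymp K$. Take $f_v=-(F_v/n)^{1/2}$ and $g_v=(\tau_v/n)^{1/2}u$ from the table in Section S4, with zeros at the other indices. Then (S.2) holds with $\varepsilon=K/n$, and $|\mathbf f|^2=o(\varepsilon)$. Lemma 1(a)–(c) gives

$$n\Delta/c^2\ge\sum_{v\le2K}\{s_v^2+2(1-s_v)\omega_v-(1-s_v^2)\tau_v\}-o(K).$$

Minimizing over $s_v$ shows that each summand is at least $1-(1+\tau_v-\omega_v)^2/(1+\tau_v)$. By Section S4, the indices $v\le K$ therefore contribute at least $d_n$, up to a relative error that vanishes with $\delta$. The indices $K<v\le2K$ add $\sum s_v^2\ge c_4K$, where $c_4>0$ does not depend on $\delta$. ∎

### S6. Proof of Theorem 4

(a) For $K$ in the grid, write $H=H_\lambda$ and $N=N_\lambda$. Put $Q_K=\operatorname{tr}(\mathbf G^\top HN\mathbf G)$ and $z=\mathbf g^\top(I-H^2)\mathbf g$. Lemma 1(d) and (e), with Cauchy–Schwarz, give

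$$Q_K\le CK^{-2kb},\qquad n|\mathbf G^\top N\mathbf f|^2\le n\lambda LQ_K. \tag{S.8}$$

On the grid, $(K\log n)^{1/2}/n=o(\vartheta_K)$ and $K^{-k}(\log n)^{1/2}=o(K/n)$. Use the tail bounds for linear and quadratic forms in the Gaussian matrix $R$, together with a union bound. With probability $1-O(n^{-2}\log n)$, the following hold for all $K$:

$$|\hat Q_K-Q_K|\le C\frac{(K\log n)^{1/2}}{n}+C\Big(\frac{Q_K\log n}{n}\Big)^{1/2}\le\frac{Q_K}2+\frac{\vartheta_K}4,$$

$$W^\top W/n\ge I/2,\qquad |R^\top N\mathbf f|=o(K/n),$$

$$|HR\theta|^2\le CK,\qquad |\mathbf g^\top(I-H^2)R\theta|\le C(z\log n)^{1/2}.$$

We work on this event. Every $K$ with $Q_K\le\vartheta_K/2$ meets the selection criterion. Because $b<b_*$, the smallest grid point is $o(n^{3/(2\ell+2)})$. So (S.8) gives $\hat K\le C\min(\bar K,n^{3/(2\ell+2)})=O(d_n)$.

Now evaluate all quantities at $\hat K$. If $\hat K<\bar K$, then $Q_{\hat K}\le5\vartheta_{\hat K}/2$, and (S.8) gives $\sqrt n|\mathbf G^\top N\mathbf f|\le C\hat K/n$. If $\hat K=\bar K$, then $n\lambda=O(\hat K/n)$, $Q_{\hat K}=o(1)$ and $2\sqrt n|\mathbf g^\top N\mathbf f|\le z/2+2n\lambda L$. In either case, $\xi=Z^\top N\mathbf f$ satisfies

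$$|\xi|^2=o(\hat K/n),\qquad 2|\theta^\top\xi|\le z/2+C\hat K/n .$$

Since $\hat K$ depends only on the covariates, $|P_WY|^2$ is conditionally $\chi_p^2(\nu)$, with $\nu$ given by (S.3).

Under the null hypothesis, $\nu\le2|\xi|^2=o(\hat K/n)$. The conditional rejection probability is then at most $\alpha-c_1\hat K/n$ for some $c_1>0$. This margin absorbs the exceptional event, so the level is $\alpha$ for large $n$.

Under the alternative, the first term of (S.3) is at least $|R\theta|^2/n+z/2-C\hat K/n$. Hence $\nu\ge|R\theta|^2/n-Cd_n/n$. The conditional power is therefore at least $\pi(|R\theta|^2/n)-Cd_n/n$. Since $E\pi(|R\theta|^2/n)=\pi(c^2)+O(1/n)$, part (a) follows.

(b) Let $K_0=\lfloor\delta d_n(b)\rfloor$. For $K_0<v\le2K_0$, take

$$F_v=c_1nK_0^{-2k-1},\qquad \tau_v=c_1nK_0^{-2kb-1}.$$

For a small $c_1$ that does not depend on $\delta$, these satisfy the conditions of Lemma 3. All $\omega_v$ equal a common value $1/w$, where $w\to c_2\delta^{\ell+1}$ for a constant $c_2>0$. Take $\delta$ small enough that this limit is below one. The condition $b>b_*$ is equivalent to $\sum\tau_v^2\to0$.

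In both priors of Lemma 3, replace $G$ by $\iota G$, where $\iota$ is an independent Bernoulli$(w)$ variable. When $\iota=0$, the parameter lies in $\Theta_\circ$ w.h.p. Given the curves, the laws of $Z$ for $\iota=0$ and $\iota=1$ are at total variation distance $O\{(\sum\tau_v^2)^{1/2}\}=o(1)$. Hence $\hat w=E(\iota\mid\mathbf X,Z)$ satisfies $E|\hat w-w|\to0$.

Replace $\Sigma_1$ by $\Sigma_0$ as before, and put $y=\Sigma_0^{-1/2}Y$. Given the covariates, $y\sim\mathcal N(0,I)$ under $H_0$. Under $H_1$, it is a mixture of the laws $\mathcal N\{V\theta+(\iota-\hat w)V'\theta,I\}$, where

$$V=\Sigma_0^{-1/2}(I-\hat w\mathcal K)Z/\sqrt n,\qquad V'=-\Sigma_0^{-1/2}\mathcal KZ/\sqrt n .$$

Let $P$ be the projection on the range of the active columns, and put $\varepsilon=K_0/n$. W.h.p., $\|PZ\|^2=O(K_0)$ and $\mathcal I=V^\top V\to I$. Since $V'=PV'$, both $\|V'\|^2$ and $\|V^\top V'\|$ are $O(\varepsilon)$.

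We show that (S.7) remains valid. For fixed $\theta$, put $d=V'\theta$ and $y'=y-V\theta$. By the Hermite expansion, the density of the mixture over $\iota$ relative to $\mathcal N(V\theta,I)$ is

$$1+\tfrac12\hat w(1-\hat w)\{(d^\top y')^2-|d|^2\},$$

up to an $L^1$ error $O(\varepsilon^{3/2})$. The linear term vanishes because $\iota-\hat w$ has conditional mean zero. Replacing $d$ by its component orthogonal to the columns of $V$ adds an error of the same order.

Integrating over $\theta$, the likelihood ratio is $\mathcal L+\varepsilon\varrho$, up to $O(\varepsilon^{3/2})$ in $L^1$. Here $\mathcal L$ is a function of $V^\top y$ distributed as $\mathcal L_{\mathcal I}(\zeta)$, while $E(\varrho\mid V^\top y)=0$ and $E\varrho^2=O(1)$ under $H_0$. Now

$$(\mathcal L+\varepsilon\varrho-\kappa)_+\le(\mathcal L-\kappa)_++\varepsilon\varrho1\{\mathcal L>\kappa\}+\varepsilon|\varrho|1\{|\mathcal L-\kappa|\le\varepsilon|\varrho|\}.$$

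The middle term has mean zero. The last has mean $o(\varepsilon)$ by Cauchy–Schwarz, because $\mathcal L_I(\zeta)$ has no atom at $\kappa$. This proves (S.7).

Next, $\mathcal K=P\mathcal KP$ and $\|\mathcal K-P/w\|=o(1)$. Therefore

$$n\mathcal I=R^\top(I-P)R+\mathcal R,\qquad \|\mathcal R\|\le\{|1-\hat w/w|+o(1)\}^2\|PZ\|^2 .$$

The first term is Wishart with $n-K_0$ degrees of freedom. The second satisfies $E\|\mathcal R\|=o(K_0)$ and $E\|\mathcal R\|^2=O(K_0^2)$. By (S.5) and (S.7),

$$(1-w)D_n(\phi,\Theta_\circ)+wD_n(\phi,\Theta_b)\ge\{\delta+o(1)\}d_n(b).$$

If $D_n(\phi,\Theta_b)\le Cd_n(b)$, choose $\delta$ with $Cc_2\delta^{\ell+1}<\delta/2$. Then $\liminf D_n(\phi,\Theta_\circ)/d_n(b)\ge\delta/2$. The last assertion follows because $\Theta_\circ\subset\Theta_{b'}$ and $d_n(b')=o\{d_n(b)\}$. ∎
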